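# Finite-sample validity of random subsample intervals for a class of boundary estimators

Claude

*Autonomous unpublished manuscript*

Loh (1984) noticed that random subsampling, although inconsistent for the sample maximum, gives exact confidence intervals for the endpoint of a uniform distribution. This is shown to be the case of equality in a general inequality. For independent data and one-sided estimators satisfying monotonicity and contraction conditions with known constants, subsample intervals have at least nominal coverage at every level and sample size, provided the observations that determine the estimate are left out of the subsamples. The subsampling fraction need not be small. Regression with one-sided errors and convex frontiers are treated as applications.

## 1. Introduction

Loh (1984) found the following property of Hartigan's (1969) random subsample method. Take $n$ observations from the uniform distribution on $(0,\theta)$, retain each with probability $\frac12$, and reflect a lower percentile of the subsample maximum about the sample maximum $X_{(n)}$. At nominal level $1-2^{-i}$ this produces the interval

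$$(X_{(n)},\ 2X_{(n)}-X_{(n-i)}).\tag{1.1}$$

The subsample distribution is not a consistent estimate of the sampling distribution, and the symmetry on which Hartigan's theory rests is absent. Yet (1.1) has exactly its nominal coverage.

This can be checked from the law of two order statistics. We ask whether it is peculiar to order statistics, or whether it reflects a property of subsampling that extends to estimators such as the solution of a linear program or the height of a convex hull.

We show that it extends. Suppose that an estimate $\hat\theta$ never exceeds $\theta$, and is not made worse by adding an observation or by moving one towards the boundary. Suppose also that moving all the observations divides the error by at least $\lambda$, and multiplies the density of each by at most $1/q$. Delete the observations that determine $\hat\theta$, retain each of the others with probability $q$, and let $t_\alpha$ be the $100\alpha$ percentile of the resulting estimates. Theorem 3.1 states that, for independent data,

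$$P\{\hat\theta\le\theta\le\hat\theta+(\hat\theta-t_\alpha)/(\lambda-1)\}\ge 1-\alpha\quad\text{for all } n \text{ and } \alpha.\tag{1.2}$$

The interval (1.1) is the case $\lambda=2$, $q=\frac12$, and attains equality. Without the deletion (1.2) is false, but coverage $1-2\alpha$ is still guaranteed if the retention probability is lowered to $q/(1+q)$.

Typically the conditions hold with $q=\lambda^{-\delta}$ for a known $\delta$ and all $\lambda>1$. Every subsampling fraction then gives a valid interval. Section 4 verifies this for linear regression with one-sided errors having arbitrary, unequal, nonincreasing densities ($\delta=1$), and for uniform data on a convex body in $R^d$ ($\delta=d$). At a smooth, positively curved point of a convex frontier, where the density is only assumed continuous and positive, every fixed fraction is shown to be asymptotically valid with $\delta=(d+1)/2$.

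## 2. Survey of known results

Let $1-F(\theta-y)$ vary regularly at zero with index $\delta$. Extending work of Robson and Whitlock (1964) and Cooke (1979), Weissman (1981) showed that

$$\bigl(X_{(n)},\ X_{(n)}+(X_{(n)}-X_{(n-i)})/(\lambda-1)\bigr)\tag{2.1}$$

has asymptotic coverage $1-(1-\lambda^{-\delta})^i$. Loh (1984) recognized the case $\lambda=2$ as a resampling interval. He obtained it for general $\delta$ from a bootstrap which in effect retains the top observations with probability $2^{-\delta}$.

The later theory mostly restores consistency by resampling a vanishing fraction of the data (Politis and Romano, 1994). This was carried out for extremal regression by Chernozhukov and Fernández-Val (2011), and for data envelopment analysis (DEA) by Kneip, Simar and Wilson (2008). Simar and Wilson (2011) report that coverage in the latter problem is sensitive to the subsample size. General coverage results, such as those of Romano and Shaikh (2012), rest on approximating the sampling distribution by the subsample distribution. Cavaliere and Georgiev (2020) prove asymptotic validity when the resampling distribution has a random limit, their main requirement being that this limit average to the limit law of the statistic.

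Finite-sample statements have come from other constructions. Kuchibhotla, Balakrishnan and Wasserman (2024) use the range of estimates from disjoint batches, under assumptions on their median bias or unimodality. Campi and Garatti (2008) and, more recently, Calafiore (2026) study the probability that a new observation violates the solution of a sampled program. Mohajerin Esfahani, Sutter and Lygeros (2015) convert such bounds into bounds on the optimal value, given a numerical lower bound on the probability near the boundary. The conditions below involve no such scale constant.

We know of no earlier result like (1.2) for boundary estimators other than order statistics.

## 3. Random subsample procedures

Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, with values in arbitrary measurable spaces, and let $\theta$ be a real parameter. For each $A\subset N=\{1,\dots,n\}$, let $\hat\theta_A$ be a measurable function of $(x_j,\ j\in A)$ with values in $[-\infty,\theta]$. Put $T_A=\theta-\hat\theta_A$, and omit the subscript when $A=N$.

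Fix $\lambda>1$ and $0<q<1$. Our conditions are that there exist measurable maps $h_j$, each of the $j$th sample space into itself, such that:

**(C1)** $T_{A'}\le T_A$ whenever $A\subset A'$.

**(C2)** For every $A$, replacing a single $x_j$ by $h_jx_j$ does not increase $T_A$, and
$$T_A(h_1x_1,\dots,h_nx_n)\le\lambda^{-1}T_A(x_1,\dots,x_n).$$

**(C3)** $P(X_j\in E)\ge q\,P(h_jX_j\in E)$ for all $j$ and all measurable $E$.

The maps may depend on the unknown parameters. Only $\lambda$ and $q$ enter the procedure.

List the subsets of $N$ in a fixed order of nondecreasing size. The *support set* $J$ is the first one for which $\hat\theta_J=\hat\theta$. Let $S$ contain each index independently with probability $q$, independently of the data, and let $P_*$ denote probability given the data. Define

$$\hat\theta^*=\hat\theta_{S\setminus J},\qquad t_\alpha=\min\{t:P_*(\hat\theta^*\le t)>\alpha\},\qquad U_\alpha=\hat\theta+\frac{\hat\theta-t_\alpha}{\lambda-1},\tag{3.1}$$

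with $U_\alpha=\infty$ if $t_\alpha=-\infty$. Since $\theta>U_\alpha$ is equivalent to $\theta-\lambda T<t_\alpha$,

$$\theta>U_\alpha\quad\text{if and only if}\quad p:=P_*(T_{S\setminus J}\ge\lambda T)\le\alpha.\tag{3.2}$$

**THEOREM 3.1.** *Under* (C1)–(C3), *$P(\hat\theta\le\theta\le U_\alpha)\ge1-\alpha$ for every $n$ and every $0<\alpha<1$.*

We need two lemmas. The first is a discrete counterpart of the representation of unimodal laws due to Khintchine and to Olshen and Savage (1970).

**LEMMA 3.1.** *Under* (C3) *we may take $X_j=h_j^{W_j}R_j$, where all the $R_j$ and $W_j$ are independent, $P(W_j=k)=(1-q)q^k$ for $k\ge0$, and $h_j^k$ is the $k$th iterate of $h_j$.*

PROOF. Drop the index, and let $\mu$ be the law of $X$. By (C3), $\rho=(\mu-q\mu h^{-1})/(1-q)$ is a probability measure. Iterating $\mu=(1-q)\rho+q\mu h^{-1}$ gives $\mu=\sum_k(1-q)q^k\rho h^{-k}$. Let $R$ have law $\rho$. □

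Now put

$$W_j'=W_j+1\ \text{ if } j\in S,\qquad W_j'=0\ \text{ if } j\notin S.$$

The pairs $(W_j,W'_j)$ are independent, and $W_j'$ has the same law as $W_j$. The second lemma is an instance of the rearrangement inequality for given marginals (cf. Tchen, 1980). Monotonicity is understood coordinatewise.

**LEMMA 3.2.** *If $f$ is nondecreasing, $g$ is nonincreasing, and both are bounded, then $Ef(W)g(W)\le Ef(W)g(W')$.*

PROOF. In one dimension, let $\bar g=g(0)-g\ge0$. Since $\bar g(0)=0$,

$$Ef(W)\bar g(W)=qEf(W+1)\bar g(W+1)\ge qEf(W)\bar g(W+1)=Ef(W)\bar g(W').$$

Subtract both sides from $g(0)Ef(W)$. In general, change the arguments of $g$ from $W_j$ to $W_j'$ one at a time, conditioning at each step on all the other pairs. □

PROOF OF THEOREM 3.1. Condition throughout on the $R_j$. Write $\tau_A(w)$ and $J(w)$ for the values of $T_A$ and $J$ when $W=w$, and let $\tau=\tau_N$. By (C2), each $\tau_A$ is nonincreasing. For $I\subset N$ define

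$$G_I(t,w)=P\{\tau_{S\setminus I}(w)\ge\lambda t\},\qquad H(t,w)=P\{\tau(W')\ge t\mid W=w\}.$$

The function $G_I$ is nonincreasing in $w$ and does not involve the coordinates $w_I$. By (C1) and (C2),

$$\tau(W')\le\tau_{S\setminus I}(W')\le\lambda^{-1}\tau_{S\setminus I}(W),$$

and therefore

$$H\le G_I\quad\text{for every } I.\tag{3.3}$$

As is usual for sampled programs (cf. Campi and Garatti, 2008), we decompose according to the support set. By (3.2),

$$P(\theta>U_\alpha)=\sum_I P\{J(W)=I,\ G_I(\tau_I(W),W)\le\alpha\}.\tag{3.4}$$

Fix $I$ and the coordinates $w_I$. This fixes $t=\tau_I(w)$. In view of (C1), $J(w)=I$ holds if and only if $\tau(w)\ge t$ and $\tau_A(w)>t$ for every $A$ listed before $I$. Thus the indicator of $\{J(w)=I\}$ is nonincreasing in the remaining coordinates, while that of $\{G_I(t,w)\le\alpha\}$ is nondecreasing in them. Lemma 3.2, applied to these coordinates, bounds the $I$th term of (3.4) by

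$$P\{J(W_I,W'_{N\setminus I})=I,\ G_I(\tau_I(W),W)\le\alpha\}.$$

Here $W_I$ enters only through $J$ and $\tau_I$. It may be replaced by $W_I'$, because the two have the same law and each is independent of the pairs outside $I$. Also $\tau_I(W')=\tau(W')$ when $J(W')=I$. The bound therefore equals

$$P\{J(W')=I,\ G_I(\tau(W'),W)\le\alpha\}.$$

Using (3.3) and summing over $I$, we obtain

$$P(\theta>U_\alpha)\le P\{H(\tau(W'),W)\le\alpha\}.$$

Given $W$, the function $H(\cdot,W)$ is the upper tail function of $\tau(W')$. Hence the right side is at most $\alpha$. □

The theorem is sharp. Let $\hat\theta_A=\max_{j\in A}X_j$, where $P(\theta-X_j\le y)=y^\delta$ on $[0,1]$. The conditions hold with $h_jx=\theta-(\theta-x)/\lambda$ and $q=\lambda^{-\delta}$. For $\alpha=(1-q)^i$, $1\le i<n$, we find $t_\alpha=X_{(n-i)}$, so that the interval is (2.1). It fails exactly when the $i$ largest observations are all farther from $\theta$ than $(\theta-X_{(n-i)})/\lambda$. Given $X_{(n-i)}$, this has probability $(1-q)^i=\alpha$. Any larger retention probability would assign the same interval a level exceeding its coverage.

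We next consider the ordinary procedure, in which nothing is deleted. Let $U^0_\alpha$ be given by (3.1) with $\hat\theta^*=\hat\theta_S$. Then $\theta>U_\alpha^0$ if and only if $p^0:=P_*(T_S\ge\lambda T)\le\alpha$.

**COROLLARY 3.1.** *If* (C1)–(C3) *hold and $|J|\le r$, then $P(\theta>U_\alpha^0)\le\alpha(1-q)^{-r}$.*

PROOF. Under $P_*$ the event $S\cap J=\emptyset$ is independent of $S\setminus J$. So for every set $E$,

$$P_*(T_S\in E)\ge(1-q)^rP_*(T_{S\setminus J}\in E).\tag{3.5}$$

In particular $p^0\ge(1-q)^rp$, and Theorem 3.1 applies. □

For the maximum, $r=1$ and the bound is attained at $\alpha=(1-q)^{i+1}$. Thus the deletion in Theorem 3.1 cannot be omitted. At Loh's levels, his rule of not splitting the atom at the percentile has the same effect as deleting $X_{(n)}$.

The corollary is weak when $r$ is large. A somewhat smaller retention probability removes the dependence on $r$.

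**THEOREM 3.2.** *Assume* (C1)–(C3), *and compute $U^0_\alpha$ from subsamples that retain each index with probability $q/(1+q)$. Then $P(\hat\theta\le\theta\le U_\alpha^0)\ge1-2\alpha$ for every $n$ and $0<\alpha<1$.*

PROOF. We may suppose $\alpha<\frac12$. For $0\le v\le1$ let

$$Q_v(t)=(1-v)P_*(T_S>t)+vP_*(T_S\ge t).$$

Put $\Pi=Q_V(T_S)$, where $V$ is an independent uniform variable on $(0,1)$. Given the data, $\Pi$ is uniform. If $T_S\ge\lambda T$, then $\Pi\le Q_1(\lambda T)=p^0$. Since $T\le T_{N\setminus S}$, it follows that

$$E(2\alpha-p^0)_+=P(p^0<\Pi\le2\alpha)\le P(\lambda T_{N\setminus S}>T_S,\ \Pi\le2\alpha).\tag{3.6}$$

Use Lemma 3.1, and condition on $S$, $V$, $W_S$ and the $R_j$. This fixes $T_S$. The first event on the right of (3.6) is then decreasing in $W_{N\setminus S}$, and the second is increasing.

Apply Lemma 3.2 to these coordinates, forming $W'$ from a subset $S'$ of $N\setminus S$ which retains each index with probability $q$. We have $\lambda\tau_{N\setminus S}(W')\le\tau_{S'}(W)$ by (C1) and (C2). So (3.6) is at most

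$$P(T_{S'}>T_S,\ \Pi\le2\alpha).\tag{3.7}$$

Each index falls in $S$ with probability $q/(1+q)$, and in $S'$ with the same probability. The two sets are therefore exchangeable. Let $\Pi'=Q_{V'}(T_{S'})$, with $V'$ another independent uniform variable. Since $T_{S'}>T_S$ implies $\Pi'\le\Pi$, symmetry bounds (3.7) by $\frac12P(\Pi\le2\alpha,\ \Pi'\le2\alpha)$.

Label an index $1$, $-1$ or $0$ according as it lies in $S$, in $S'$ or in neither. The labels are independent. Given the data, $V$ and $V'$, the event $\Pi\le2\alpha$ is decreasing in the labels and the event $\Pi'\le2\alpha$ is increasing. By Harris's (1960) inequality, an increasing and a decreasing event in independent variables are nonpositively correlated. Integrating over $V$ and $V'$ gives $P_*(\Pi\le2\alpha,\ \Pi'\le2\alpha)\le4\alpha^2$.

Finally, as in Meng (1994),

$$\alpha P(p^0\le\alpha)\le E(2\alpha-p^0)_+\le2\alpha^2.\qquad\square$$

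The intervals of Theorem 3.1 may be conservative. The standard argument of Politis and Romano (1994) shows that the excess coverage disappears as $q\to0$, if $\delta$ matches the rate of convergence.

**THEOREM 3.3.** *Let the $X_j$ have a fixed common law, and let $\hat\theta_A$ be a symmetric statistic of the observations in $A$, the same for all sets of a given size and all $n$. Suppose that $|J|\le r$ for a fixed $r$, and that $n^{1/\delta}T$ has a continuous limiting distribution function $L$. If $q\to0$, $nq\to\infty$ and $\lambda=q^{-1/\delta}$, then $P(\hat\theta\le\theta\le U_\alpha)\to1-\alpha$.*

PROOF. Let $\hat L(x)=P_*\{(nq)^{1/\delta}T_S<x\}$. Its mean tends to $L(x)$, because $|S|/(nq)\to1$ in probability. It is a mixture over $m=|S|$ of $U$-statistics of degree $m$ with kernels in $[0,1]$. Each has variance at most $m/n$ (Hoeffding, 1948), so $\operatorname{Var}\hat L(x)\le q$. By monotonicity and the continuity of $L$, $\sup|\hat L-L|\to0$ in probability.

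Since $P_*(S\cap J\ne\emptyset)\le rq$, we get $p=1-L(n^{1/\delta}T)+o_P(1)$. This is asymptotically uniform, and (3.2) completes the proof. □

## 4. Regression and convex frontiers

First consider the model $Y_j=u_j'\beta-\varepsilon_j$, with fixed regressors $u_j\in R^k$ and independent errors $\varepsilon_j\ge0$. The linear programming estimate of $\theta=c'\beta$ (cf. Smith, 1994) is

$$\hat\theta_A=\inf\{c'b:\ u_j'b\ge Y_j\text{ for all } j\in A\}.$$

It is finite when $c$ lies in the convex cone generated by the $u_j$, $j\in A$.

**THEOREM 4.1.** *Suppose that $\delta>0$ and each $\varepsilon_j$ has a density $f_j$ for which $y^{1-\delta}f_j(y)$ is nonincreasing on $(0,\infty)$. Then* (C1)–(C3) *hold for every $\lambda>1$, with $q=\lambda^{-\delta}$.*

PROOF. Putting $v=\beta-b$ gives $T_A=\sup\{c'v:u_j'v\le\varepsilon_j,\ j\in A\}$. Let $h_j$ replace $\varepsilon_j$ by $\varepsilon_j/\lambda$. Then (C1) and (C2) are immediate. The density of $\varepsilon_j/\lambda$ is $\lambda f_j(\lambda y)\le\lambda^\delta f_j(y)$, which is (C3). □

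With $\delta=1$ and $\lambda=2$, the subsamples are Hartigan's and the interval is $[\hat\theta,\,2\hat\theta-t_\alpha]$. It is valid for every design and all nonincreasing error densities, however their shapes and scales vary with $j$.

Next let the observations lie in a convex body $K\subset R^d$. Let $\ell(b,x)$ be continuous and concave in $x\in K$ for each $b$ in some index set, and put

$$\theta=\inf_b\max_{x\in K}\ell(b,x),\qquad\hat\theta_A=\inf_b\max_{j\in A}\ell(b,X_j).\tag{4.1}$$

**THEOREM 4.2.** *Suppose that $\theta$ is finite and that some $z\in K$ satisfies $\ell(b,z)\ge\theta$ for all $b$. Let $X_j$ have a density on $K$ proportional to $\psi_j^\gamma\chi_j$, where $\gamma\ge0$, $\psi_j\ge0$ is concave, and $0<\kappa\le\chi_j\le1$. Then* (C1)–(C3) *hold for every $\lambda>1$, with $q=\kappa\lambda^{-d-\gamma}$. In particular, for uniform data they hold with $q=\lambda^{-d}$.*

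PROOF. Condition (C1) is clear. Take $h_jx=hx=z+(x-z)/\lambda$, and suppose $s=\hat\theta_A>-\infty$, the other case being trivial. For each $b$, some $j\in A$ has $\ell(b,x_j)\ge s$. For this $j$, concavity gives

$$\ell(b,hx_j)\ge\theta-(\theta-s)/\lambda\ge s.$$

Both parts of (C2) follow.

Concavity also gives $\psi_j(hx)\ge\psi_j(x)/\lambda$, so the density $f_j$ of $X_j$ satisfies $f_j(hx)\ge\kappa\lambda^{-\gamma}f_j(x)$. The density of $hX_j$ at $hx$ is $\lambda^df_j(x)$, and (C3) follows. □

The main example is the *frontier problem*. Let $d\ge2$, write $x=(u,y)$ with $y$ real, and suppose that the $y$-axis meets the interior of the unknown body $K$. Take $\ell(b,x)=y-b'u$, $b\in R^{d-1}$. By duality, $z=(0,\theta)$ is the highest point of $K$ on the axis, and $(0,\hat\theta_A)$ is the highest point on the axis of the convex hull of the $X_j$, $j\in A$. (Restricting $b$ to be nonnegative gives the DEA estimate, to which Theorem 4.2 also applies.)

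Helly's theorem, applied to the sets $\{b:\ell(b,X_j)<\hat\theta\}$, shows that $|J|\le d$. Since $(1-2^{-d})^d\ge\frac12$, Corollary 3.1 shows that for uniform data, with $\lambda=2$ and $q=2^{-d}$, even the interval without deletion has coverage at least $1-2\alpha$ in every dimension.

At a smooth point of the frontier, no global assumption on the density is needed in the limit.

**THEOREM 4.3.** *In the frontier problem, let the $X_j$ have a fixed common density whose restriction to $K$ is continuous and positive at $z$. Suppose that the upper boundary of $K$ is $y=\theta+a'u-u'Du+o(|u|^2)$ as $u\to0$, with $D$ positive definite. Then for every fixed $\lambda>1$ and $0<\alpha<1$, with $q=\lambda^{-(d+1)/2}$,*

$$\liminf_{n\to\infty}P(\hat\theta\le\theta\le U_\alpha)\ge1-\alpha.$$

PROOF. Replace $y$ by $v=\theta+a'u-y$, and then $u$ by $D^{1/2}u$. Now $T_A$ is the least $v$ such that $(0,v)$ is in the convex hull of the $X_j$, $j\in A$. The body $K$ is contained in a set $\{v\ge\phi(u)\}$ and agrees with it near the origin, where $\phi\ge0$ is convex and $\phi(u)=|u|^2+o(|u|^2)$. Let $f$ be the density in these coordinates.

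We compare $f$ with the uniform density $\tilde f$ on $\tilde K=\{|u|^2\le v\le v_0\}$, where $v_0$ is chosen to make $\tilde f(0)=f(0)$. For this model take $h(u,v)=(\lambda^{-1/2}u,\lambda^{-1}v)$. It maps $\tilde K$ into itself with Jacobian $q$, so (C3) holds. Applied to all points, it divides $T_A$ by $\lambda$.

Suppose that $(0,T_A)=\sum a_jx_j$ is a convex combination and only $x_1$ is moved. Multiply $a_1$ by $\lambda^{1/2}$ and renormalize the weights. The new combination still has $u=0$, and its $v$-coordinate is no larger. Thus (C2) holds, and Theorem 3.1 gives, for the quantity (3.2) in this model,

$$P(\tilde p\le\alpha')\le\alpha'\quad\text{for all }\alpha'>0.\tag{4.2}$$

The expansion of $\phi$, its convexity and the continuity of $f$ imply

$$\Delta(s):=\int_{v\le s}|f-\tilde f|=o(s^{(d+1)/2})\quad\text{as } s\to0.$$

Put $M=72d^2$. Choose $s_n\to0$ so that $ns_n^{(d+1)/2}\to\infty$ and $n\Delta(Ms_n)\to0$. The two samples can then be coupled so that, with probability tending to one, $X_j=\tilde X_j$ for every $j$ such that either point lies in the cap $\{v\le Ms_n\}$.

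Measure $u$ in units of $s_n^{1/2}$ and $v$ in units of $s_n$. For large $n$, every point of $K\cup\tilde K$ outside the cap satisfies

$$v>6d\max(1,|u|).\tag{4.3}$$

For $|u|\le12d$ this follows from $v>M$. For larger $|u|$ it follows from convexity, because the rescaled boundary functions vanish at $0$ and eventually exceed $72d^2$ on $|u|=12d$.

Call $A$ *full* if its observations meet each of the boxes

$$\{1\le\sigma_iu_i\le2\text{ for all }i,\ \ 5d\le v\le6d\},\qquad\sigma\in\{-1,1\}^{d-1}.$$

Let $A$ be full, and let $A_0$ index its observations in the cap. The $u$-coordinates of these observations meet every open orthant, so $T_{A_0}<\infty$. By duality there is a vector $b$ such that they all lie on or above the plane $v=T_{A_0}+b'u$. The box whose signs are those of $b$ shows that $T_{A_0}+|b|\le6d$.

By (4.3), the observations outside the cap lie strictly above this plane. Hence $T_A=T_{A_0}$, and a set $I\subset A$ has $T_I=T_A$ if and only if $T_{I\cap A_0}=T_{A_0}$. The same holds for the second sample.

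Each box eventually lies in both bodies, and has probability of exact order $s_n^{(d+1)/2}$. So with probability tending to one, $S$ contains more than $d$ observations from each box. Both $N$ and $S\setminus J$ are then full. Using the same $S$ for the two samples, we conclude that they share the values of $T$, $J$ and $T_{S\setminus J}$ with probability tending to one.

Therefore $E|p-\tilde p|\to0$. By (4.2), $\limsup P(p\le\alpha)\le\alpha'$ for every $\alpha'>\alpha$. □

We now check that validity is not obtained by making the interval needlessly long. The comparison is made separately at each $K$, in the manner of Cai, Low and Xia (2013). The *depth* of a point is the least probability of a closed halfspace containing it. Let $\omega_K(\epsilon)$ be the least $t\ge0$ for which $(0,\theta-t)$ has depth at least $\epsilon$.

**THEOREM 4.4.** *In the frontier problem, let the data be uniform on $K$, and let $\epsilon>0$ be such that $\omega=\omega_K(\epsilon)$ exists.*

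(i) *With $\lambda=2$ and $q=2^{-d}$, the interval $[\hat\theta,U_\alpha]$ is longer than $\omega$ with probability at most $4\alpha^{-1}\exp\{-2^{-d}n\epsilon/(6d+2)\}$.*

(ii) *Any interval with coverage at least $1-\alpha$ for the uniform law on every convex body whose interior meets the axis has length at least $\omega$ with probability at least $1-2\alpha-n\epsilon$ under $K$.*

PROOF. (i) If the length exceeds $\omega$, then $t_\alpha<\theta-\omega$, and so $P_*(T_S>\omega)>\alpha/2$ by (3.5). By Markov's inequality, this event has probability at most $2\alpha^{-1}P(T_S>\omega)$.

Hayakawa, Lyons and Oberhauser (2023) prove that, for a point of depth at least $\epsilon$, there is an integer $m\le(3d+1)/\epsilon$ such that the convex hull of $m$ independent observations contains the point with probability at least $\frac12$. Dividing $S$ into groups of size $m$ gives

$$P(T_S>\omega)\le2E\,2^{-|S|/m}=2\{1-q(1-2^{-1/m})\}^n\le2e^{-nq/(2m)}.$$

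(ii) For $0<t<\omega$, some closed halfspace of probability less than $\epsilon$ contains $(0,\theta-t)$. It cannot contain $(0,\theta-\omega)$, which is an interior point of $K$. Removing the halfspace from $K$ and taking the closure leaves an admissible body $K'$ whose parameter is at most $\theta-t$.

Under $K$ the whole sample falls in $K'$ with probability at least $1-n\epsilon$, and is then uniform on $K'$. So the lower confidence limit is at most $\theta-t$ with probability at least $1-\alpha-n\epsilon$. The upper limit is at least $\theta$ with probability at least $1-\alpha$. Combine these and let $t\uparrow\omega$. □

Thus, for uniform data and $\alpha<\frac12$, one fixed subsampling fraction attains the best possible length at every $K$, up to a factor in the sample size that does not depend on $K$ or $n$. It does so whether $z$ lies in a flat face, on a curved part of the boundary or at a corner.

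## 5. Remarks

The subsamples need not be enumerated. Draw $B$ of them independently, and replace $t_\alpha$ by the $k$th smallest value of $\hat\theta^*$. The interval then fails exactly when a binomial $(B,p)$ count is less than $k$. Under the conditions of Theorem 3.1, $p$ is stochastically at least as large as a uniform variable, so this has probability at most $k/(B+1)$. Nineteen subsamples therefore suffice for a valid 95% interval.

The constants in (C2) and (C3) must be known. However, (C3) remains true when $q$ is decreased, so an upper bound on $\delta$ is enough. Some bound is needed, since the coverage of (2.1) tends to zero as $\delta\to\infty$. If $nq$ is too small, many subsample estimates are $-\infty$, and the interval is valid but unbounded.

Two matters are left open. We have not determined the excess coverage for fixed $q$, except for the sample maximum. Nor do we know whether the factor $(1-q)^{-r}$ in Corollary 3.1, which is sharp for $r=1$, can be replaced by one free of $r$ without lowering the retention probability.
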